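# Computational Limits for Low-Rank Bandits and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit whose parameter is a $d\times d$ matrix of constant rank admits regret $\tilde O(d^{3/2}\sqrt T)$ on every arm set, but the known algorithm takes exponential time. Polynomial-time algorithms that improve on the rank-oblivious rate $d^2\sqrt T$ need conditions on the arm set and on the singular values of the parameter. It has been open whether these conditions can be removed. We show that they cannot, provided that random systems of $d^{2-\varepsilon}$ quadratic equations in $d$ real unknowns are hard to refute. Under this hypothesis, every polynomial-time algorithm has worst-case regret $d^{2-o(1)}\sqrt T$, even at rank one. We also determine the tradeoff between time and accuracy for low-rank regression under arbitrary covariate distributions. Unconditionally, a sum-of-squares estimator running in time $d^{O(s)}$ has risk $O(d^2r^2/(sn))$ for every $1\le s\le dr$. For fixed rank, the subexponential form of the hypothesis makes the exponent of $d$ optimal along the whole curve.

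## 1 Introduction

In a low-rank bandit, a learner repeatedly selects a matrix and receives its noisy inner product with an unknown matrix of rank $r$ [1, 2]. The model describes sequential experiments on pairs of entities, such as drugs and proteins, or users and items. A learner that ignores the rank faces a linear bandit in dimension $d^2$. For that problem, regret $\tilde O(d^2\sqrt T)$ is attainable in polynomial time whenever linear functions can be optimized over the arms [3, 4].

The rank helps if computation is free. The LowLOC algorithm of Lu, Meisami and Tewari [2] has regret $\tilde O(d^{3/2}\sqrt{rT})$ on every arm set, but it maintains weights on an exponentially large net. Efficient methods first estimate the singular subspaces and then run a linear bandit algorithm [1, 2, 5, 6]. Their bounds grow polynomially in $1/\omega$, where $\omega$ is the smallest nonzero singular value. They also grow with the inverse covariance of an exploration distribution. Better rates are known for special arm sets such as balls [7, 8].

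Lu et al. [2] asked for an efficient algorithm whose regret does not depend on $1/\omega$. Jang, Zhang and Jun [6] sought efficient algorithms for generic arm sets. It has not been known whether any efficient algorithm beats $d^2\sqrt T$ in general.

Regression presents the same difficulty. Nuclear norm penalization attains fast rates under conditions on the design [9], and those conditions can fail for dependent features. Hardness results for matrix completion [10] concern algorithms that must return a low-rank matrix. They do not apply to a bandit algorithm or to an improper predictor.

The closest lower bounds are for sparse regression. Buhai, Ding and Tiegel [11] and Kelner et al. [12] obtain quadratic gaps from negatively spiked sparse PCA. Our hard designs also have a hidden structured vector close to their kernel. The method of turning a learner into a refutation algorithm is due to Daniely, Linial and Shalev-Shwartz [13]; see also [14].

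On the algorithmic side, Barak and Moitra [15] controlled prediction error through the complexity of a sum-of-squares relaxation. Tradeoffs between degree and sample size are known for random instances [16, 17]. The dimension count in our analysis is the one behind linearization methods for polynomial systems [17, 18, 19]. We use it to obtain fast rates for noisy data under every design.

We prove three results.

1. **Regret.** If random quadratic systems are hard to refute, the optimal exponent of $d$ for polynomial-time low-rank bandits is $2$. This holds at rank one with $\omega=1$. It also holds at rank two when the arm set contains a ball of constant radius, which answers the question of [2] in the negative.
2. **A subexponential estimator.** With no hypothesis and no condition on the design, rank-$r$ regression has risk $O(d^2r^2/(sn))$ in time $d^{O(s)}$.
3. **Optimality.** Under the subexponential form of the hypothesis, no learner improves this exponent, even if it is improper.

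## 2 Low-Rank Models for Bandits and Regression

We write $\langle X,\Theta\rangle=\operatorname{tr}(X^T\Theta)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The unknown $\Theta\in\mathbb R^{d\times d}$ satisfies $\operatorname{rank}\Theta\le r$ and $\|\Theta\|\le1$. All observation noise is independent $N(0,1)$.

In the *bandit problem*, the learner is given a horizon $T$ and a fixed arm set $\mathcal A$ inside the unit ball. In round $t$ it selects $X_t\in\mathcal A$ and observes $\langle X_t,\Theta\rangle$ plus noise. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal A}\langle X,\Theta\rangle-\langle X_t,\Theta\rangle\Big).$$

In the *regression problem*, $X_1,\dots,X_{n+1}$ are i.i.d. from an unknown distribution with $|\langle X,\Theta\rangle|\le1$ almost surely. The learner sees all $n+1$ covariates and the noisy responses $y_1,\dots,y_n$ of the first $n$. It outputs a number $\hat y$, and its risk is $\mathbb E(\hat y-\langle X_{n+1},\Theta\rangle)^2$.

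Our lower bounds start from either of two random systems of $m$ equations.

- **Model G.** The matrices $G_1,\dots,G_m\in\mathbb R^{d\times d}$ have i.i.d. $N(0,1)$ entries. An input is *solvable* if some unit vector $u$ satisfies $|u^TG_iu|\le d^{-5}$ for all $i$.
- **Model P.** The vectors $g_1,\dots,g_m$ are i.i.d. $N(0,I_{d-1})$. An input is *solvable* if some unit vector $u$ satisfies $|\langle g_i,u\rangle^2-1|\le d^{-5}$ for all $i$.

A *refuter* is a randomized algorithm with two properties for all large $d$. It says "unsolvable" with probability at least $2/3$ on a random input. It says "unsolvable" with probability at most $1/3$ on each solvable input.

**Definition 1 (Refutation Hypothesis).** *Let $\tau\in[0,1)$. A model satisfies $\mathrm H_\tau$ if, for every $\varepsilon\in(0,1-\tau)$, it has no refuter for $m=\lfloor d^{2-\tau-\varepsilon}\rfloor$ that runs in time $d^{O(d^\tau)}$.*

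The case $\tau=0$ concerns polynomial time. For Model G, the hypothesis follows from the threshold proposed by Hsieh and Kothari [17]. Model P is the problem of finding a nearly Boolean vector in a random subspace [20, 21, 22]. Our lower bounds need the hypothesis for only one of the two models. Section 7 reviews the evidence.

As is customary for Gaussian problems, we describe algorithms on real numbers. All tolerances below are at least inverse polynomial, and we suppress exponentially small rounding errors.

## 3 Regret Lower Bound via Refutation

Algorithm 1 perturbs each equation in a direction given by a private random sign. The perturbation is too small to detect in a random system. In a solvable system, however, all $m$ signs become linear measurements of a single rank-one matrix.

> **Algorithm 1: Sign Embedding**
>
> **Input:** a system of $m\le d^2$ equations. Set $\kappa=d^{-2}$.
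>
> 1. Draw $\xi$ uniformly from $\{\pm1\}^m$.
> 2. In Model G, set $A_i=G_i+\kappa\xi_iI_d$.
> 3. In Model P, set $g_i'=\sqrt{1+2\kappa\xi_i}\,g_i$ and $A_i=(g_i',1)(g_i',-1)^T$.
>
> **Output:** public matrices $A_1,\dots,A_m$ and private signs $\xi$.

We give the learner a scaled copy of the zonotope $\{\sum_ia_iA_i:a\in[-1,1]^m\}$ and simulate mean rewards proportional to $\langle a,\xi\rangle$. If the system is solvable, the simulation is statistically close to a rank-one bandit. If the system is random, it is close to the standard hard linear bandit on an $m$-dimensional cube [23, Chapter 24]. A learner with regret $o(m\sqrt T)$ therefore separates the two cases.

**Theorem 1.** *Fix $\tau\in[0,1)$, $\varepsilon>0$ and an integer $C\ge30$. Suppose that Model G or Model P satisfies $\mathrm H_\tau$. Consider any bandit algorithm that runs in total time $d^{O(d^\tau)}$ at horizon $T=d^C$. Each of the following classes contains, for infinitely many $d$, an instance on which*
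$$\mathbb E R_T\ge d^{2-\tau-\varepsilon}\sqrt T .$$

*(a) The parameter has rank one with $\omega=1$, and $\mathcal A$ contains the ball of radius $1/T$.*

*(b) The parameter has rank two with $\omega\ge T^{-1/2}$, and $\mathcal A$ contains the ball of radius $1/4$.*

*In both classes, $\mathcal A$ is the union of that ball and an explicitly given zonotope with at most $d^2$ generators.*

**Tightness in Polynomial Time.** A linear function can be maximized over these arm sets in closed form, so the hardness does not come from planning. The algorithms of [3, 4] apply and give $\tilde O(d^2\sqrt T)$. Thus the exponent in Theorem 1 is exact at $\tau=0$. Since $C$ is arbitrary, allowing an additive $\operatorname{poly}(d)$ term in the regret does not help.

**Necessity of Both Conditions.** In class (b), the uniform distribution on a sphere is a sub-Gaussian exploration distribution with covariance of order $d^{-2}I$, as required in [2]. Taking $C=30$ shows that even a bound $d^{3/2}\sqrt T\operatorname{polylog}(T/\omega)$ is unattainable in polynomial time. Class (a) gives the corresponding conclusion for the conditioning of the arm set. If $\mathrm H_\tau$ holds for all $\tau<1/2$, matching the regret of LowLOC requires time $\exp(d^{1/2-o(1)})$.

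## 4 Regression in Subexponential Time

We next show what additional running time achieves. Let $U,V$ be $d\times r$ matrices of variables. A linear functional $L$ on polynomials in $(U,V)$ of degree at most $8s$ is *positive* if $L[p^2]\ge0$ whenever $\deg p\le4s$. Let $\mathcal P_s$ be the set of positive functionals with $L[1]=1$ whose value on every monomial lies in $[-2,2]$.

> **Algorithm 2: Sum-of-Squares Regression**
>
> **Input:** $(X_i,y_i)_{i\le n}$ and a test covariate $X_{n+1}$. **Parameters:** $r,s$.
>
> 1. Draw independent fair bits $\delta_i$. Set $z_i=2\delta_iy_i$ for $i\le n$, and $z_{n+1}=0$.
> 2. Form the polynomial $\ell(U,V)=\sum_{i=1}^{n+1}(z_i-\langle X_i,UV^T\rangle)^2$.
> 3. For $t=0,1,2,\dots$, find $L\in\mathcal P_s$ that minimizes $L[(\ell-t)^{2s}]$ to additive error $1$. Stop when the value found is at most $2$.
>
> **Output:** $\hat y=L[\langle X_{n+1},UV^T\rangle]$.

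**Error Analysis.** The vector of fitted values is bilinear in $(U,V)$. Its $k$-th tensor powers therefore span a space of dimension at most $\binom{dr+k}{k}^2$, whatever the design. Only the part of the noise that falls in these spaces affects the estimator, so no condition number enters the bound.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every covariate distribution and every integer $1\le s\le dr$, Algorithm 2 has risk at most*
$$C_0\,\frac{d^2r^2}{s\,n}.$$

For fixed $r$, the bound moves from the least squares rate $d^2/n$ at $s=1$ to the parametric rate $dr/n$ at $s=dr$. It has no logarithmic factors.

**Time Complexity.** Each iteration of Step 3 is a semidefinite program of size $d^{O(s)}$. The set $\mathcal P_s$ is bounded, and the moments of the uniform distribution on $[-1,1]^{2dr}$ give a rational interior point. The ellipsoid method [24] therefore returns a feasible, nearly optimal point in time polynomial in the size and bit length of the program.

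Evaluation at $U=V=0$ shows that the loop stops by $t=\lfloor\|z\|^2\rfloor$, and $\mathbb E\|z\|^2\le4n$. The expected running time is thus $d^{O(s)}$ times a polynomial in the input length.

The choice $s=\lceil d^\tau\rceil$ gives risk $O(r^2d^{2-\tau}/n)$. The next theorem matches this exponent.

**Theorem 3.** *Fix $\tau\in[0,1)$, $\varepsilon>0$ and an integer $C\ge2$. Suppose that Model G or Model P satisfies $\mathrm H_\tau$. Consider any regression algorithm that runs in time $d^{O(d^\tau)}$ on $n=d^C$ samples. For infinitely many $d$, there is an instance with rank-one $\Theta$ and $\|X\|\le d^3$ on which its risk is at least $d^{2-\tau-\varepsilon}/n$. If Model P satisfies $\mathrm H_\tau$, the covariates can also be taken to have rank one.*

**Extension to Tensors.** Theorem 2 extends to tensors of fixed order $p\ge2$ that are sums of $r$ rank-one terms whose factors have entries in $[-1,1]$. One uses functionals of degree $4ps$. The dimension bound in Lemma 3 becomes $\binom{dr+k}{k}^p$, and the same calculation gives risk $O_p\big((dr)^p/(s^{p-1}n)\big)$.

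## 5 Application to Inductive Matrix Completion

Inductive matrix completion predicts the response of a pair of entities as $a^T\Theta b$, where $a,b\in\mathbb R^d$ are their feature vectors [25]. This is the regression problem with $X=ab^T$. For independent Gaussian features and a well-conditioned parameter of fixed rank, nearly linear sample size suffices in polynomial time [26]. In practice, the observed pairs are often selected, so $a$ and $b$ are dependent.

**Corollary 1.** *Suppose that Model P satisfies $\mathrm H_\tau$. Fix the rank and allow any joint distribution of $(a,b)$. Among learners running in time $d^{O(d^\tau)}$ on polynomially many samples, the best attainable exponent $\alpha$ in a risk bound $O(d^\alpha/n)$ is $\alpha=2-\tau$.*

This follows from Theorems 2 and 3. In particular, no polynomial-time method improves on the exponent obtained by treating $ab^T$ as an unstructured vector of $d^2$ features.

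---

# Supplementary Material

## 6 Proofs

### 6.1 Proof of Theorem 1

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the following form of the chain rule [23, Chapter 15]. Suppose that one adaptive procedure is run in two environments with unit Gaussian noise and mean responses $\mu$ and $\mu'$. The laws of its transcript satisfy
$$\mathrm{KL}(P_\mu\,\|\,P_{\mu'})=\tfrac12\,\mathbb E_\mu\sum_t\big(\mu(X_t)-\mu'(X_t)\big)^2. \tag{1}$$

**Lemma 1.** *Let $d\ge2$, and let $(A,\xi)$ be the output of Algorithm 1.*

*(i) If the input is solvable, there is a unit vector $w$ with $|d^2\,w^TA_iw-\xi_i|\le d^{-3}$ for all $i$.*

*(ii) If the input is random, $(A,\xi)$ is within total variation distance $d^{-1/2}$ of a pair $(A^0,\xi)$ in which $\xi$ is uniform and independent of $A^0$. Moreover, $\max_i\|A_i^0\|\le2d$ with probability $1-o(1)$.*

*Proof.* (i) Let $u$ be a solution. In Model G, take $w=u$, so that $w^TA_iw=\kappa\xi_i+u^TG_iu$. In Model P, take $w=(u,1)/\sqrt2$ and write $\langle g_i,u\rangle^2=1+e_i$. Then
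$$w^TA_iw=\tfrac12\big(\langle g_i',u\rangle^2-1\big)=\kappa\xi_i+\tfrac12(1+2\kappa\xi_i)e_i .$$
In both cases the last term has absolute value at most $d^{-5}$.

(ii) Define $A^0$ by the same construction with $\kappa=0$, and condition on $\xi$. In Model G, each $A_i$ has divergence $\kappa^2d/2$ from $A_i^0$. In Model P, put $x=2\kappa\xi_i\in[-\frac12,\frac12]$. The divergence of $g_i'$ from $g_i$ is
$$\tfrac{d-1}{2}\big(x-\log(1+x)\big)\le\tfrac d2x^2=2d\kappa^2 .$$
The total divergence is at most $2md\kappa^2\le2/d$, and Pinsker's inequality gives the first claim.

Finally, $\|A_i^0\|^2\sim\chi^2_{d^2}$ in Model G, and $\|A_i^0\|\sim1+\chi^2_{d-1}$ in Model P. The norm bound follows from chi-square tails and a union bound. ∎

**Lemma 2.** *Let $\xi$ be uniform on $\{\pm1\}^m$. A procedure whose internal randomness is independent of $\xi$ adaptively selects $c_1,\dots,c_T\in\mathbb R^m$. It observes each $\langle c_t,\xi\rangle$ with unit Gaussian noise, and then outputs $v\in[-1,1]^m$. If $\sum_t\|c_t\|^2\le m/100$ always, then*
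$$\mathbb P\big[\langle v,\xi\rangle\ge m/2\big]\le0.04+6/m .$$

*Proof.* Let $H$ be the transcript, including $v$. Let $P_\xi$ be its law given $\xi$, and let $\xi^{(i)}$ be $\xi$ with its $i$-th coordinate set to zero. By the independence of the coordinates and (1),
$$I(\xi;H)\le\sum_iI(\xi_i;H\mid\xi_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(P_\xi\,\|\,P_{\xi^{(i)}})=\tfrac12\,\mathbb E\sum_t\|c_t\|^2\le\frac m{200}.$$
Under the product of the marginal laws of $\xi$ and $H$, the event has probability at most $e^{-m/8}$ by Hoeffding's inequality. If $p$ is its true probability, data processing gives $pm/8-\log2\le m/200$. ∎

**We now prove Theorem 1.** We may assume that $\varepsilon<1-\tau$. Suppose that an algorithm violates the conclusion on one of the two classes for all large $d$. We construct a refuter, in either model, for $m=\lfloor d^{2-\tau-\varepsilon/2}\rfloor$.

For class (a) we run the algorithm in dimension $d$, and for class (b) in dimension $d+1$. Let $T\ge d^{30}$ be the corresponding horizon. Uniformly over the class,
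$$\mathbb ER_T=o(m\sqrt T). \tag{2}$$

*The refuter.* Run Algorithm 1. If some $\|A_i\|>2d$, stop without refuting. Otherwise put
$$\gamma=\frac1{10\sqrt T},\qquad Z(a)=\sum_ia_iA_i\quad\text{for }a\in[-1,1]^m,$$
so that $\|Z(a)\|\le2d^3$. Give the learner the arm set
$$\begin{aligned}
\text{(a)}\quad&\mathcal A=\{\gamma d^2Z(a)\}\cup\{Y:\|Y\|\le1/T\},\\
\text{(b)}\quad&\mathcal A=\big\{\tfrac12\oplus Z(a)/(4d^3)\big\}\cup\{Y:\|Y\|\le1/4\}.
\end{aligned}$$
Here $\oplus$ forms a block diagonal matrix, and the additional coordinate has index $0$. Both sets lie in the unit ball.

If the selected arm $X_t$ lies in the zonotope, find a coefficient vector $a_t$ for it by linear programming. Otherwise put $a_t=0$. Return a unit-variance Gaussian reward with mean
$$\text{(a)}\quad\gamma\langle a_t,\xi\rangle,\qquad\qquad\text{(b)}\quad\tfrac12(X_t)_{00}+\gamma\langle a_t,\xi\rangle. \tag{3}$$
Should the learner exceed its time bound or select an illegal arm, use the zero arm in all remaining rounds. Finally, set $v=\frac1T\sum_ta_t$, and say "unsolvable" if $\langle v,\xi\rangle<m/2$. The total running time is $d^{O(d^\tau)}$.

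*Random inputs.* By Lemma 1(ii), replacing $A$ with $A^0$ changes probabilities by $o(1)$, and the norm check then passes with probability $1-o(1)$. Condition on $A^0$. The offset in (3) is known to the learner, so Lemma 2 applies with $c_t=\gamma a_t$. Indeed, $\sum_t\|c_t\|^2\le T\gamma^2m=m/100$. The refuter therefore says "unsolvable" with probability at least $0.96-o(1)$.

*Solvable inputs.* Fix any $\xi$ for which the norm check passes, and take $w$ from Lemma 1(i). Consider the true bandit instance with parameter
$$\text{(a)}\quad\Theta=ww^T,\qquad\qquad\text{(b)}\quad\Theta=\tfrac12\oplus\omega\,ww^T,\quad\omega=4d^5\gamma .$$
For large $d$, this instance belongs to the required class.

We compare its mean rewards with (3).

- On the zonotope, they differ by at most $\gamma md^{-3}$, by Lemma 1(i).
- On the rest of the arm set in (a), they differ by at most $1/T\le\gamma md^{-3}$.
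- On the ball in (b), they differ by at most $\omega/4$, and the true mean is at most $1/8+\omega/4$.

Let $N_{\rm b}$ count the rounds spent on the ball in (b), and put $N_{\rm b}=0$ in (a). Comparing each round with the arm whose coefficient vector is $\xi$ gives
$$R_T\ge\frac{\sqrt T}{10}\Big(m-\langle v,\xi\rangle-2md^{-3}\Big)+\frac{N_{\rm b}}{10}.$$
Both $m-\langle v,\xi\rangle$ and $N_{\rm b}$ are nonnegative. Hence (2) implies that, in the true environment and for large $d$,
$$\mathbb E\big[m-\langle v,\xi\rangle\big]=o(m),\qquad\mathbb EN_{\rm b}\le d^2\sqrt T .$$
By Markov's inequality, the event $\langle v,\xi\rangle<m/2$ has probability $o(1)$ in the true environment.

By (1), the divergence from the true transcript to the simulated one is at most
$$\frac T2(\gamma md^{-3})^2+\frac{\omega^2}{32}\,\mathbb EN_{\rm b}\le\frac1{200d^2}+\frac{d^{12}}{200\sqrt T}=o(1).$$
The refuter therefore says "unsolvable" with probability $o(1)$, uniformly over solvable inputs. This contradicts $\mathrm H_\tau$. ∎

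### 6.2 Proof of Theorem 2

Fix the covariates and put $N=dr$. Define vectors in $\mathbb R^{n+1}$ by
$$f(U,V)_i=\langle X_i,UV^T\rangle,\qquad f^*_i=\langle X_i,\Theta\rangle,\qquad\Delta=f(U,V)-f^*.$$
For $\eta\in\mathbb R^{n+1}$, let
$$\Phi(\eta)=\sup\big\{L[\langle\eta,\Delta\rangle^{2s}]:\ L\text{ positive},\ L[\|\Delta\|^{2s}]\le1\big\}.$$
The functionals in this supremum need not satisfy $L[1]=1$.

**Lemma 3.** *The function $\Phi$ is finite, convex and homogeneous of degree $2s$. Every positive $L$ satisfies*
$$L[\langle\eta,\Delta\rangle^{2s}]\le\Phi(\eta)\,L[\|\Delta\|^{2s}]. \tag{4}$$
*If $g$ is a standard Gaussian vector and $s\le N$, then $\mathbb E\,\Phi(g)\le(9eN^2/s)^s$.*

*Proof.* Homogeneity is immediate. The second derivative of $\eta\mapsto L[\langle\eta,\Delta\rangle^{2s}]$ in a direction $h$ is
$$2s(2s-1)\,L\big[\langle\eta,\Delta\rangle^{2s-2}\langle h,\Delta\rangle^2\big]\ge0.$$
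Thus $\Phi$ is a supremum of convex functions.

Let $H_k(\eta)$ be the Hermite tensor of order $k$. It is the symmetric tensor determined by
$$\langle H_k(\eta),x^{\otimes k}\rangle=\|x\|^k\,\mathrm{He}_k\big(\langle\eta,x\rangle/\|x\|\big).$$
It satisfies $\mathbb E\langle H_k(g),S\rangle^2=k!\,\|S\|^2$ for every symmetric tensor $S$.

Let $W_k$ be the span of the tensors $\Delta(U,V)^{\otimes k}$ over all $U,V$, and let $\Pi_k$ be the orthogonal projection onto it. The tensor-valued polynomial $\Delta^{\otimes k}$ has degree at most $k$ in each of $U$ and $V$, and its values lie in the span of its coefficients. For $k\le N$, it follows that
$$\mathbb E\|\Pi_kH_k(g)\|^2=k!\dim W_k\le k!\binom{N+k}{k}^2\le\frac{(2N)^{2k}}{k!}. \tag{5}$$

Expanding the $s$-th power in Hermite polynomials gives the polynomial identity
$$\langle\eta,\Delta\rangle^s=\sum_{k+2j=s}\binom sk(2j-1)!!\;\|\Delta\|^{2j}\,\big\langle\Pi_kH_k(\eta),\Delta^{\otimes k}\big\rangle .$$
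For any tensor $S$, Lagrange's identity shows that $\|S\|^2\|\Delta\|^{2k}-\langle S,\Delta^{\otimes k}\rangle^2$ is a sum of squares. Hence, when $k+2j=s$,
$$L\big[\|\Delta\|^{4j}\langle S,\Delta^{\otimes k}\rangle^2\big]\le\|S\|^2L[\|\Delta\|^{2s}].$$

The map $p\mapsto L[p^2]^{1/2}$ is a seminorm, and $(2j-1)!!\le s^j$. Therefore
$$L[\langle\eta,\Delta\rangle^{2s}]^{1/2}\le L[\|\Delta\|^{2s}]^{1/2}\sum_{k+2j=s}\binom sk s^{j}\,\|\Pi_kH_k(\eta)\|. \tag{6}$$
This proves that $\Phi$ is finite. It also proves (4) when $L[\|\Delta\|^{2s}]=0$. In the other case, (4) follows by rescaling $L$.

Now combine (5), (6) and Minkowski's inequality. Since $1/k!\le e^ss^{-k}$,
$$\big(\mathbb E\,\Phi(g)\big)^{1/2}\le e^{s/2}\sum_{k=0}^s\binom sk(\sqrt s)^{s-k}\Big(\frac{2N}{\sqrt s}\Big)^k=e^{s/2}\Big(\sqrt s+\frac{2N}{\sqrt s}\Big)^s.$$
For $s\le N$, the right side is at most $(3\sqrt e\,N/\sqrt s)^s$. ∎

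**Lemma 4.** *Run Steps 2 and 3 of Algorithm 2 on any vector $z=f^*+\eta$, and put $\hat f=L[f(U,V)]$. Then*
$$\|\hat f-f^*\|^{2s}\le16^s\,\Phi(\eta)+2^s .$$

*Proof.* The singular value decomposition gives $\Theta=U_*V_*^T$, with all entries of $U_*$ and $V_*$ in $[-1,1]$. Evaluation at $(U_*,V_*)$ belongs to $\mathcal P_s$. Its objective value at $t=\lfloor\|\eta\|^2\rfloor$ is at most $1$. The loop therefore stops at some $t$ with $c:=\|\eta\|^2-t\ge0$.

Since $\ell=\|\eta-\Delta\|^2$, we have the identity
$$\|\Delta\|^2+c=2\langle\eta,\Delta\rangle+(\ell-t).$$
The polynomial $(\|\Delta\|^2+c)^{2s}-\|\Delta\|^{4s}$ is a sum of squares. So is the nonnegative binary form $2^{2s-1}(x^{2s}+y^{2s})-(x+y)^{2s}$.

Put $\mu=L[\|\Delta\|^{2s}]$. The Cauchy–Schwarz inequality for $L$, the stopping rule and (4) give
$$\mu^2\le L[\|\Delta\|^{4s}]\le2^{2s-1}\big(4^s\Phi(\eta)\mu+2\big).$$
Hence $\mu\le16^s\Phi(\eta)+2^s$.

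Finally, let $b=L[\|\Delta\|^2]$. Then $\|\hat f-f^*\|^2=\|L[\Delta]\|^2\le b$. Substitute $x=\|\Delta\|^2$ in the identity
$$x^s-b^s-sb^{s-1}(x-b)=(x-b)^2\sum_{i=0}^{s-2}(i+1)\,b^ix^{s-2-i}.$$
The right side becomes a sum of squares, so applying $L$ gives $b^s\le\mu$. ∎

**We now prove Theorem 2.** Consider an auxiliary experiment in which the test point also has a response and a fair bit $\delta_{n+1}$, with $z_{n+1}=2\delta_{n+1}y_{n+1}$. Algorithm 2 is this experiment conditioned on $\delta_{n+1}=0$.

Write $y_i=f_i^*+\epsilon_i$. The vector $\eta=z-f^*$ has coordinates
$$\eta_i=(2\delta_i-1)f_i^*+2\delta_i\epsilon_i .$$
By Jensen's inequality, none of the following changes decreases the expectation of a convex function of $\eta$.

1. Add $2(1-\delta_i)\epsilon_i'$, where the $\epsilon_i'$ are fresh standard Gaussians. The second term of $\eta_i$ becomes $N(0,4)$, independent of $\delta_i$.
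2. Multiply the first term by $\sqrt{\pi/2}\,|\epsilon_i''|$, where the $\epsilon_i''$ are fresh standard Gaussians. This factor has mean one, and the first term becomes $N(0,\frac\pi2(f_i^*)^2)$.
3. Add independent Gaussians to raise each variance to $6$. This is possible because $|f_i^*|\le1$.

Thus $\mathbb E\,\Phi(\eta)\le6^s\,\mathbb E\,\Phi(g)$. By Lemmas 3 and 4, for every fixed choice of covariates,
$$\mathbb E\|\hat f-f^*\|^2\le\big(96^s(9eN^2/s)^s+2^s\big)^{1/s}\le864e\,\frac{N^2}s+2 .$$

Now average over the covariates. The polynomial $\ell$ is invariant under permutations of the $n+1$ examples, and the solver sees only $\ell$. All coordinates of $\hat f-f^*$ therefore have the same second moment. Conditioning on $\delta_{n+1}=0$ at most doubles it. The risk is at most
$$\frac2{n+1}\Big(864e\,\frac{d^2r^2}{s}+2\Big),$$
which proves the theorem because $s\le dr$. ∎

### 6.3 Proof of Theorem 3

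Assume that $\varepsilon<1-\tau$, and suppose that a learner violates the conclusion for all large $d$. Put
$$m=\lfloor d^{2-\tau-\varepsilon/2}\rfloor,\qquad\gamma=\sqrt{m/(100n)}\le1/10 .$$
The risk of the learner is then $o(\gamma^2)$, uniformly over the instances in the theorem.

*The refuter.* Run Algorithm 1, and stop without refuting if some $\|A_i\|>2d$. Set $B_i=\gamma d^2A_i$. These matrices have norm at most $d^3$, and in Model P they have rank one.

Draw independent uniform indices $i_1,\dots,i_n\in[m]$. Form the training set with covariates $B_{i_t}$ and responses $\gamma\xi_{i_t}+N(0,1)$. For each $i\in[m]$, run the learner within its time bound on this training set, with test covariate $B_i$. Let $v_i$ be its prediction divided by $\gamma$ and clipped to $[-1,1]$, or $0$ if it gives none. Say "unsolvable" if $\langle v,\xi\rangle<m/2$.

*Random inputs.* Apply Lemma 1(ii), and then Lemma 2 with $c_t$ equal to $\gamma$ times the $i_t$-th coordinate vector. Here $\sum_t\|c_t\|^2=n\gamma^2=m/100$. The refuter says "unsolvable" with probability at least $0.96-o(1)$.

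*Solvable inputs.* Fix $\xi$ for which the norm check passes, and let $\Theta=ww^T$ with $w$ from Lemma 1(i). Then
$$|\langle B_i,\Theta\rangle-\gamma\xi_i|\le\gamma d^{-3}.$$
In particular, $\Theta$ and the uniform distribution on $B_1,\dots,B_m$ form a valid regression instance. With training data from this instance,
$$\frac1m\,\mathbb E\|v-\xi\|^2\le\frac{2\cdot\text{risk}}{\gamma^2}+2d^{-6}=o(1).$$
The event $\langle v,\xi\rangle<m/2$ forces $\|v-\xi\|^2>m/4$, so it has probability $o(1)$.

By (1), the true and simulated training sets have divergence at most $n\gamma^2d^{-6}/2=o(1)$. The refuter therefore says "unsolvable" with probability $o(1)$. This contradicts $\mathrm H_\tau$. ∎

## 7 Evidence for the Refutation Hypothesis

**Model G.** Hsieh and Kothari [17] study the refutation of random polynomial systems, including $x^TG_ix=b_i$ with independent Gaussian coefficients and right-hand sides. For quadratic equations, they show that sum-of-squares of degree $O(s)$ succeeds with $O(d^2/s)$ equations. They also give low-degree evidence that this tradeoff is nearly optimal.

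Hardness of their problem implies $\mathrm H_\tau$ for Model G. Given $m+1$ of their equations, combine them along an orthonormal basis of $b^\perp$. This produces $m$ independent homogeneous Gaussian equations. Every solution of the original system is nonzero and solves the new one, so a refuter for Model G refutes the original system.

For completeness, we record the low-degree bound for Model G. The calculation follows the treatment of the spiked Wishart model in [27]. Let $\mathbb Q$ be the law of Model G. Let $\mathbb P$ be the law obtained by drawing a uniform unit vector $u$ and conditioning each $G_i$ on $u^TG_iu=0$.

**Proposition 1.** *Suppose that $k\le m$ and $x:=2emk/d^2<1$. Every polynomial $p$ of degree at most $k$ satisfies*
$$(\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p)^2\le\frac x{1-x}\operatorname{Var}_{\mathbb Q}(p).$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to bound $\sum_{1\le|\alpha|\le k}(\mathbb E_{\mathbb P}h_\alpha)^2$, where $h_\alpha$ are the orthonormal Hermite polynomials. Write each square as an expectation over independent $u,u'$, and put $\rho=\langle u,u'\rangle^2$.

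Given $u$, a single matrix satisfies
$$\mathbb E\exp\big(\langle\Lambda,G\rangle-\|\Lambda\|^2/2\big)=\exp\big(-\langle\Lambda,uu^T\rangle^2/2\big).$$
Odd degrees therefore contribute nothing. Degree $2j$ contributes $\binom{2j}{j}4^{-j}\rho^{2j}$, which is the corresponding term of $(1-\rho^2)^{-1/2}$.

For $m$ independent matrices, degree $2j$ contributes the corresponding term of $(1-\rho^2)^{-m/2}$. For $j\le m/2$, its coefficient is at most $(em/j)^j$. Moreover,
$$\mathbb E\rho^{2j}\le(4j-1)!!\,d^{-2j}\le(2j/d)^{2j}.$$
The sum is thus at most $\sum_{1\le j\le k/2}(4emj/d^2)^j\le x/(1-x)$. ∎

At $m=d^{2-\tau-\varepsilon}$, polynomials of degree $o(d^{\tau+\varepsilon})$ consequently fail to separate $\mathbb P$ from $\mathbb Q$, as long as their degree is at most $m$.

**Model P.** A refuter would distinguish a standard Gaussian from a mixture of two thin parallel Gaussians with a hidden normal direction. Low-degree bounds support polynomial-time hardness up to nearly $d^2$ samples [21, 22]. Sum-of-squares lower bounds hold up to $d^{3/2-\varepsilon}$ samples [20]. Lattice reduction solves the noiseless planted problem [28, 29], but its guarantees require exponentially small noise. They do not cover the tolerance $d^{-5}$ used here.

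## 8 Cases Not Covered

Theorems 1 and 3 are conditional. Proposition 1 is evidence for their hypothesis and does not prove it. Theorem 2 is unconditional.

For regression at fixed rank, the upper and lower exponents agree for every $\tau$. For bandits, we show that they agree in polynomial time. When $\tau>0$, Theorem 1 is only a lower bound, and we do not determine the minimax regret of computationally unrestricted algorithms. The arm sets in Theorem 1 contain matrices of high rank, so that theorem does not apply to bilinear bandits whose arms must have rank one.
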